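# A Fourth-Power Law for the Topology of Representations in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A ReLU network cuts its input into convex polyhedra, and the homology of its image depends on how the images of these polyhedra overlap. Beshkov (2025) proposed such overlaps as a measure of expressivity. That work left open how much a network can express through them and how efficiently their effect can be computed.

We give worst-case answers for networks on a unit cube with $N$ neurons, where inputs and outputs are counted and weights are unrestricted. The images of these networks have $2^{\Theta(N^4)}$ homotopy types. One hidden layer attains this order and no depth exceeds it, while decision regions and tables of pairwise overlaps have only $2^{O(N^3)}$ types. More precisely, for $k\ge10$ every nontrivial finite abelian group $A$ is the $k$-th homology group of the image of a network with $O(k+(\log|A|/k)^{1/3})$ neurons. This is optimal for almost all cyclic groups.

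The same construction shows that, under the Exponential Time Hypothesis, deciding whether the image has any hole takes time $2^{\Omega(N^2)}$. This bound is also tight.

## 1 Introduction

One way to understand a neural network is to follow the shape of the data as it passes through the layers (Naitzat et al., 2020). Most rigorous work on topological expressivity concerns a different object, the decision region of a classifier (Bianchini & Scarselli, 2014; Ergen & Grillo, 2024). A decision region is a preimage, so its pieces meet only where they are adjacent in input space. A representation is an image, and distant pieces of it can be glued together.

Beshkov (2025) describes this gluing through the *overlap decomposition*, relates it to the homology of the representation, and detects overlaps by linear programming. That paper constructs networks with one input and one output that have quadratically many overlapping pairs of regions. It asks what richer architectures can do and whether the computation can be made cheaper.

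The closest result on the first question is due to Beshkov (2026), who realizes wedges and products of spheres by spending a separate group of neurons on each sphere. With $N$ neurons these constructions give $2^{O(N)}$ homotopy types, all without torsion. On the second question, deciding injectivity of a layer needs time $2^{\Omega(N)}$ under the Exponential Time Hypothesis, or ETH (Froese et al., 2025). Surjectivity is $\Pi_2^P$-complete, and under ETH the exponent of its running time must be quadratic in the dimension (Myrisiotis, 2026).

### 1.1 Our contributions

A network with $N$ neurons has VC dimension $O(N^3)$ (Bartlett et al., 2019), so it can memorize only that many arbitrary labels. We show that the homology of its image can hold order $N^4$ arbitrary bits, and no more. Almost all of this information is absent from the combinatorics of the polyhedral decomposition, the local ranks and the overlaps of bounded order. We also determine, under ETH, the worst-case cost of computing the homology.

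The mechanism is that a point is missing from an image only if *every* input misses it. A hole therefore comes with a universal quantifier. We use this quantifier to make $O(N)$ neurons verify a computation of length $N^2$, one segment at a time. The computation reads $N^2$ bits from any one of $N^2$ weights.

Several ingredients are borrowed. Our upper bounds count sign patterns, as in Goldberg & Jerrum (1995); Basu & Vorobjov (2007) bound the number of homotopy types in general semialgebraic families. Storing data in the digits of weights follows Bartlett et al. (1998), and reusing a formula through a universal quantifier is a classical device (Fischer & Rabin, 1974). Myrisiotis (2026) already lets a preimage certify that a target violates a constraint. Our contribution is to turn such checks into an image whose homology is known exactly, and to derive matching bounds.

## 2 Overlap Tables of Neural Networks

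### 2.1 Networks and their regions

Let $\sigma(x)=\max(x,0)$. A network is a map
$$\Phi=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1$$
with affine maps $T_l:\mathbb R^{n_{l-1}}\to\mathbb R^{n_l}$. Its *size* is $n_0+\cdots+n_L$. The input manifold is always $\mathcal M=[0,1]^{n_0}$, and the *representation* is $\Phi(\mathcal M)$. Homology has integer coefficients, and logarithms have base two.

A codeword $J$ assigns a bit to each hidden neuron. Let $G_J\subseteq\mathcal M$ be the set where the preactivations marked $1$ are nonnegative and those marked $0$ are nonpositive. This is a closed, possibly empty, convex polytope. On it $\Phi$ agrees with the affine map $\Phi_J$ obtained by freezing the codeword.

### 2.2 Overlaps of bounded order

**Definition 2.1.** The *table of order $j$* of a network records its architecture, the rank of each $\Phi_J$, which families of regions $G_J$ meet, and which families of at most $j$ images $\Phi(G_J)$ have a common point.

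The following bounds are proved in Appendix B.1.

**Proposition 2.2.** *There is an absolute constant $C_0$ such that the networks of size at most $N$, of all depths, have*

- *(a) at most $2^{C_0jN^3}$ tables of order $j$, for each $j\ge1$;*
- *(b) at most $2^{C_0kN^3}$ isomorphism types of $H_k(\Phi(\mathcal M))$ for each $k\ge1$, and at most $2^{C_0N^4}$ homotopy types of $\Phi(\mathcal M)$;*
- *(c) at most $2^{C_0N^3}$ homotopy types of decision regions $\{x\in\mathcal M:\Phi(x)\ge0\}$, where $n_L=1$.*

## 3 Relating Holes and Universal Quantifiers

A *circuit* is a sequence of gates $\sigma(a_i)$, where each $a_i$ is affine in the inputs and the earlier gates. Its outputs are affine in the inputs and gates. A maximum, a minimum or an absolute value takes one gate. Circuits serve only as a language for describing sets.

**Definition 3.1.** A *test of cost $n$* for $Z\subseteq\mathbb R^m$ is a circuit $F(y,u)$ with at most $n$ gates and $\ell\le n$ auxiliary inputs such that
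$$Z=\{y: F(y,u)\le0\text{ for all }u\in\{0,1\}^\ell\}.$$

A representation is a *box with cavity $U$* if it equals $B\setminus U$, where $B$ is a full-dimensional closed box and $U$ is an open subset of its interior.

**Theorem 3.2.** *Let $m\ge1$ and let $Z\subset\mathbb R^m$ be a bounded set with a test of cost $n$. Some network with one hidden layer and size at most $3m+8n+8$ has as its representation a box in $\mathbb R^{m+1}$ with a cavity homotopy equivalent to $Z$. Consequently,*
$$\widetilde H^{m-i}(\Phi(\mathcal M))\cong H_i(Z)\qquad\text{for all }i.\tag{1}$$
*Given a rational test and a rational box containing $Z$, the network can be computed in polynomial time.*

Above each point $y$ the network draws a column hanging from the ceiling of the box. The column reaches the floor exactly when some input exhibits a $u$ for which $y$ fails the test by a fixed margin. The columns that fall short leave the cavity. The proof is in Appendix B.2. All outputs are nonnegative, so the same set also occurs as a hidden representation after a further ReLU.

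## 4 Results

### 4.1 Cavities of prescribed shape

The *bandwidth* of a simplicial complex with $s$ nonempty simplices is the least integer $\omega\ge1$ for which they can be numbered $0,\dots,s-1$ so that nested simplices have numbers differing by at most $\omega$. It never exceeds $s$.

**Theorem 4.1.** *Let $K$ be a complex of dimension at most $d$, with $s\ge1$ simplices and bandwidth $\omega$. For every $m\ge4(d+1)$, some network with one hidden layer and size*
$$O_d\!\left(m+\Big(\frac{s\log 2\omega}{m}\Big)^{1/3}\right)$$
*has as its representation a box in $\mathbb R^{m+1}$ with a cavity homotopy equivalent to $K$. For a suitable $m$, the size is $O_d((s\log 2s)^{1/4})$.*

Raising the output dimension can thus make the network smaller. The additional coordinates hold intermediate results of the computation that is being verified (Appendices B.3 and B.4).

### 4.2 The cost of a homology group

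Write $H_k(\Phi)$ for $H_k(\Phi(\mathcal M))$. The next three statements are proved in Appendix B.5. In each, $c$ and $C$ are positive absolute constants.

**Theorem 4.2.** *Let $A$ be a nontrivial finite abelian group and let $Q\ge2$.*

- *(a) For every $k\ge10$, some network with one hidden layer and size at most $C(k+(\log|A|/k)^{1/3})$ has $H_k(\Phi)\cong A$. Its only other nonzero reduced homology group is $H_{k+2}(\Phi)\cong\mathbb Z$.*
- *(b) Fix $k\ge1$. For all but at most $\sqrt Q$ integers $q\in[2,Q]$, every network of any depth with $H_k(\Phi)\cong\mathbb Z/q$ has size at least $c(k+(\log Q/k)^{1/3})$.*
- *(c) If the degree may be chosen freely, size $C(\log|A|)^{1/4}$ suffices for $A$. Size $c(\log Q)^{1/4}$ is necessary for all but at most $\sqrt Q$ of the groups $\mathbb Z/q$ with $2\le q\le Q$.*

### 4.3 Counting representations

**Theorem 4.3.** *For all sufficiently large $N$, the representations of networks of size at most $N$ have between $2^{cN^4}$ and $2^{CN^4}$ homotopy types. For $10\le k\le cN$, they have between $2^{ckN^3}$ and $2^{CkN^3}$ isomorphism types of $k$-th homology group. Both lower bounds hold with one hidden layer.*

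**Corollary 4.4.** *For all sufficiently large $N$, there are at least $2^{cN^4}$ networks with one hidden layer and size at most $N$ that share their table of order $\lfloor cN\rfloor$ and their rational Betti numbers, but have pairwise non-isomorphic homology.*

### 4.4 The cost of detecting a hole

**Theorem 4.5.** *The homology of the representation of a rational network of size $N$ and encoding length $b$ can be computed in time $2^{O(N^2)}b^{O(1)}$.*

*Under ETH there is $c>0$ such that no algorithm running in time $2^{cN^2}b^{O(1)}$ distinguishes representations that are boxes from those with a nonzero Betti number in positive degree. This holds already for one hidden layer.*

A network has at most $2^N$ regions. Under ETH, therefore, no exact method is polynomial in the number of regions and the encoding length. The reduction is in Appendix B.6. It packs several choices into each coordinate, as the reduction of Myrisiotis (2026) for surjectivity does. To obtain a bound in terms of neurons, we also fit order $N^2$ constraints into $N$ neurons.

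## 5 Discussion

### 5.1 What Betti numbers and pairwise overlaps record

The nerve theorem gives $\beta_k\le2^{N(k+1)}$, and $\beta_k=0$ for $k\ge N$. The whole sequence of Betti numbers therefore fits into $O(N^3)$ bits, as does the table of pairwise overlaps. Both record a vanishing fraction of the information that a representation can carry. In our examples the rest lies in torsion.

Corollary 4.4 concerns information about regions. The algorithm of Beshkov (2025) also keeps the positions of sample points, so the corollary does not apply to it directly. Theorem 4.5 applies to every exact algorithm.

### 5.2 Limitations

Our examples have input dimension proportional to their size and need precise weights. The precision is unavoidable, since $N^2$ parameters can distinguish $2^{cN^4}$ networks only with order $N^2$ bits each. We make no claim about trained or random networks.

The threshold $k\ge10$ comes from our encoding, and we leave smaller degrees open. For general complexes of fixed dimension $d\ge2$, Theorem 4.2(c) and Appendix C show that some cavities need size $\Omega(s^{1/4})$. This leaves a factor $(\log s)^{1/4}$ below the bound of Theorem 4.1.

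## 6 Conclusion

On a cube, $N$ neurons can write $\Theta(N^4)$ bits into the topology of a representation, and a single hidden layer is enough. Computing the resulting homology takes time $2^{\Theta(N^2)}$ in the worst case under ETH. A natural next question is how much of this capacity survives when the holes must persist at a fixed scale.

## A Prerequisites

A compact polyhedron means a finite union of convex polytopes. We use the following results.

**Nerves.** A finite union of convex polytopes is homotopy equivalent to their nerve, whose simplices are the subfamilies with a common point (Björner, 1995). By Helly's theorem, in $\mathbb R^n$ the nerve is determined by its simplices with at most $n+1$ vertices.

**Sign patterns.** If $M\ge p$, then $M$ polynomials of degree at most $\delta\ge1$ in $p$ real variables take at most $(8e\delta M/p)^p$ patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg & Jerrum, 1995).

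**Contractible fibres.** A continuous surjection between compact polyhedra whose fibres are contractible polyhedra is a homotopy equivalence. This is the theorem of Smale (1957), applied to each component and combined with Whitehead's theorem.

**Alexander duality.** For a nonempty compact polyhedron $X\subset\mathbb R^{m+1}$, we have $\widetilde H_i(S^{m+1}\setminus X)\cong\widetilde H^{m-i}(X)$ (Hatcher, 2002, Section 3.3).

**ETH.** The hypothesis implies that, for some $\gamma>0$, satisfiability of 3-CNF formulas with at most $v$ variables and $v$ clauses cannot be decided in time $O(2^{\gamma v})$ (Impagliazzo et al., 2001).

## B Proofs

### B.1 Proof of Proposition 2.2

There are at most $2^N$ architectures. Fix one, and regard its at most $N^2$ parameters as variables.

Take the values of all neurons as unknowns. The region $G_J$ is described by the bounds on the inputs, the equations for the outputs, and one condition for each hidden neuron. Either its value equals its preactivation and is nonnegative, or its value is zero and its preactivation is nonpositive. An intersection of regions imposes one or both conditions at each neuron, so all such intersections are described by at most $3^N$ systems.

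A common point of $j$ images, with repetitions allowed, is described by $j$ copies of the unknowns with their outputs equated. This gives at most $2^{jN}$ further systems.

Each system has the form $Wx\le w$, with $O(jN)$ rows and columns and entries of degree at most one in the parameters. Its solution set is bounded, so it is feasible exactly when it has a vertex. This means that for some invertible square row submatrix $W_I$, all the numbers
$$w_i-W_iW_I^{-1}w_I=\det\begin{pmatrix}W_I&w_I\\W_i&w_i\end{pmatrix}\Big/\det W_I$$
are nonnegative. Feasibility is therefore determined by the signs of the $2^{O(jN)}$ minors of $(W\mid w)$. The ranks of the maps $\Phi_J$ are determined by $2^{O(N)}$ further minors, of degree at most $N^2$ in the parameters.

The table thus depends only on the signs of $2^{O(jN)}$ polynomials of degree $O(jN^2)$ in at most $N^2$ variables. The bound on sign patterns gives (a).

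The representation is homotopy equivalent to the nerve of the images $\Phi(G_J)$. The table of order $k+2$ determines the $(k+1)$-skeleton of this nerve, and hence $H_k$. By Helly's theorem, the table of order $N+1$ determines the whole nerve. This gives (b).

For (c), cover the decision region by the polytopes $G_J\cap\{\Phi\ge0\}$. Their nerve is determined by the feasibility of at most $3^N$ systems with $O(N)$ rows and columns, and the same count applies. ∎

### B.2 Proof of Theorem 3.2

**Step 1: a neighbourhood of $Z$.** After an affine change of coordinates, $Z$ lies in the interior of $Y=[0,1]^m$. Put
$$g(y)=\max\big(0,\max_uF(y,u)\big).$$
Freezing $u$ and the states of the gates gives a finite list of affine functions, to which we add zero. The continuous function $g$ agrees at each point with a member of this list. Cut $Y$ along the hyperplanes where two distinct members agree, and triangulate without adding vertices. Then $g$ is affine on every simplex, and $Z$ is the full subcomplex on the vertices where $g=0$.

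Choose $\varepsilon>0$ smaller than every positive value of $g$ at a vertex, and let $V=\{y\in Y:g(y)<\varepsilon\}$. Each point of $V$ has positive barycentric weight on a vertex of $Z$. Hence $V$ misses $\partial Y$ and is open in $\mathbb R^m$. Shrinking the weights of the other vertices to zero, while renormalizing, does not increase $g$. This deformation retracts $V$ onto $Z$. If $Z$ is empty, so is $V$.

**Step 2: certificates for $Y\setminus V$.** A point $y\in Y$ is outside $V$ exactly when $F(y,u)\ge\varepsilon$ for some binary $u$. We use the standard mixed-integer encoding of a circuit (Fischetti & Jo, 2018). Let $M>0$ bound the absolute values of all preactivations on $Y\times\{0,1\}^\ell$. Replace gate $i$ by a variable $\gamma_i\in[0,M]$ and a bit $\delta_i$, subject to
$$a_i\le\gamma_i\le a_i+M(1-\delta_i),\qquad\gamma_i\le M\delta_i.$$
These conditions force $\gamma_i=\sigma(a_i)$, and the true gate values satisfy them for suitable bits.

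Add the inequality $F\ge\varepsilon$ and rescale. We obtain a vector $z$ ranging over a unit cube of dimension at most $3n$, a set $I$ of at most $2n$ of its coordinates, and affine functions $f_1,\dots,f_\kappa$ with $1\le\kappa\le3n+1$, such that for $y\in Y$
$$y\notin V\iff\exists z:\ z_i\in\{0,1\}\ (i\in I),\quad f_j(y,z)\le0\ (j\le\kappa).\tag{2}$$
Multiplying by positive constants, we may assume that every $f_j$ is at most $1$ on the cube.

**Step 3: the network.** For $\tau\in[0,4]$ define
$$P(y,z,\tau)=\max\Big(\sum_{i\in I}z_i,\ |I|\tau\Big)-\sum_{i\in I}\sigma(2z_i-1-\tau)+\sum_{j=1}^{\kappa}\max(f_j(y,z),\tau).$$
This function is nondecreasing in $\tau$. With $h=|I|+\kappa$, it equals $h\tau$ for $\tau\ge1$, and
$$P(y,z,0)=\sum_{i\in I}\min(z_i,1-z_i)+\sum_j\sigma(f_j(y,z)).$$
Hence $\mu(y)=\min_zP(y,z,0)$ is continuous with values in $[0,h]$. By (2), it is positive exactly on $V$.

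Set $\Phi(y,z,\tau)=(y+\nu(\tau)e_1,\ p)$, where
$$\nu(\tau)=\sigma(\tau-1)-\sigma(\tau-2)-\sigma(\tau-3),$$
$$p=P(y,z,\tau)-h\sigma(\tau-1)-h\sigma(\tau-2)+h\sigma(\tau-3).$$
We have $y=\sigma(y)$, $\tau=\sigma(\tau)$ and $\max(a,a')=a'+\sigma(a-a')$. So $\Phi$ has one hidden layer, with $m+|I|+\kappa+5\le m+5n+6$ neurons. It has at most $m+3n+1$ inputs and $m+1$ outputs, which gives the stated size. Rescaling $\tau$ makes its domain a unit cube.

**Step 4: the image.** Let $Y'=[0,2]\times[0,1]^{m-1}$. The four unit intervals of $\tau$ have the following images.

| Range of $\tau$ | Image |
|---|---|
| $[0,1]$ | $\{(y,p):y\in Y,\ \mu(y)\le p\le h\}$ |
| $[1,2]$ | $Y'\times\{h\}$ |
| $[2,3]$ | $(Y+e_1)\times[0,h]$ |
| $[3,4]$ | $Y'\times\{0\}$ |

Their union is $B\setminus U$, where
$$B=Y'\times[0,h],\qquad U=\{(y,p):y\in V,\ 0<p<\mu(y)\}.$$
The set $U$ is open and lies in the interior of $B$. It is homeomorphic to $V\times(0,1)$, so it is homotopy equivalent to $Z$. The complement of the image in $S^{m+1}$ is the disjoint union of $U$ and the contractible open set $S^{m+1}\setminus B$. Alexander duality gives (1).

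**Step 5: rational data.** The affine functions in Step 1 have coefficients of polynomial bit length, because a path through the circuit uses each weight at most once. Every vertex solves $m$ independent linear equations with such coefficients. By Cramer's rule, every positive value of $g$ at a vertex exceeds $2^{-\operatorname{poly}(b)}$, for a fixed polynomial in the input length $b$. We can take this number as $\varepsilon$ without constructing the triangulation. Likewise we can take $M=2^{\operatorname{poly}(b)}$. The remaining formulas are explicit. ∎

### B.3 Storing data in a test

If $Z$ and $Z'$ have tests $F(y,u)$ and $F'(y,u')$ with separate auxiliary inputs, then $\max(F,F')$ tests $Z\cap Z'$ and $\min(F,F')$ tests $Z\cup Z'$. The cost is the sum of the costs plus one. Half-spaces have cost zero, and affine preimages keep the cost. When we intersect tests, each need only be correct on the points that pass the earlier ones.

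We use four elementary operations.

**Digits.** For integers $x$ and $a$, the indicator of $x\ge a$ is $\sigma(x-a+1)-\sigma(x-a)$. Repeated comparison and subtraction extract the leading $t$ digits of a binary integer of any fixed length, together with the remainder, using $2t$ gates. The quotient by a fixed positive integer takes $2q$ gates if it is known to lie in $\{0,\dots,q-1\}$. The set $\{0,\dots,2^t-1\}$ has a test of cost $O(t)$: run the extraction, and require each digit to be $0$ or $1$ and the remainder to vanish.

**Selection.** For $c_0,\dots,c_{q-1}\in[0,M]$ and an integer $0\le i<q$, we have $c_i=\sum_j\sigma(c_j-M|i-j|)$. This takes $2q$ gates.

**Lookup.** Let $(w_{ij})$ be a fixed nonnegative $q\times q$ array and let $\alpha,\beta$ be indices. Then $w_{\alpha j}=\sum_iw_{ij}\sigma(1-|\alpha-i|)$, and the same gates serve every $j$. One selection now gives $w_{\alpha\beta}$, with $4q$ gates in total.

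**Quantification.** An index $i\in\{0,\dots,q\}$ is universally quantified by writing $i=u_1+\cdots+u_q$.

**Lemma B.1.** *Let $1\le r\le t$, $D\ge2$ and $1\le s\le t^2D\lfloor t/r\rfloor$. For any words $R_0,\dots,R_{s-1}\in\{0,1\}^r$ there are points $\xi_x\in\mathbb R^{D+1}$, with first coordinate $x$, such that*

1. *the set $\Lambda=\{\xi_0,\dots,\xi_{s-1}\}$ has a test of cost $O(t+D)$;*
2. *a circuit with $O(t+D)$ gates sends each $\xi_x$ to $R_x$.*

*Proof.* Put $q=\lfloor t/r\rfloor$ and write
$$x=((\alpha t+\beta)D+i)q+j,\qquad 0\le\alpha,\beta<t,\quad0\le i<D,\quad0\le j<q.$$
These four indices are computed from $x$ with $O(t+D)$ gates. Form integers $w_{\alpha\beta}<2^{Dt}$, each made of $D$ blocks of $t$ bits, so that $R_x$ is word $j$ in block $i$ of $w_{\alpha\beta}$. Blocks are counted from the most significant end, and unused bits are zero.

The shift $f(w)=2^t\,(w\bmod 2^{(D-1)t})$ is computed on integers in $[0,2^{Dt})$ by $2t$ gates. Define
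$$\xi_x=(x,y_0,\dots,y_{D-1}),\qquad y_0=w_{\alpha\beta},\quad y_{a+1}=f(y_a).$$

To test $\Lambda$, first require $x\in\{0,\dots,s-1\}$ and $y\in[0,2^{Dt}]^D$. This costs $O(\log s+D)=O(t+D)$. Next require $y_0=w_{\alpha\beta}$, using one lookup. Finally, quantify over $a\in\{0,\dots,D-2\}$, select $y_a$ and $y_{a+1}$, and require $|y_{a+1}-f(y_a)|\le0$. Only one copy of the circuit for $f$ is used. By induction on $a$, the points that pass are exactly the $\xi_x$.

The leading $t$ bits of $y_i$ are block $i$. To read $R_x$, select $y_i$, extract these bits, and make $r$ selections among $q$ bits each. This takes $O(D+t+rq)=O(t+D)$ gates. ∎

### B.4 Proof of Theorem 4.1

Identify the simplices of $K$ with their numbers. Let $R_x$ record $\dim x$ and the offsets $x'-x+\omega\in[0,2\omega]$ of all nonempty faces $x'\subseteq x$. Repeat entries so that there are always $2^{d+1}-1$ offsets. The words have a common length $r=O_d(\log2\omega)$.

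Apply Lemma B.1 with
$$D=\lfloor m/(d+1)\rfloor-2,\qquad t=\max\big(r,\lceil(2rs/D)^{1/3}\rceil\big).$$
Its hypotheses hold, because $D\ge2$ and $t^2D\lfloor t/r\rfloor\ge t^3D/(2r)\ge s$. By reading the words, we obtain tests of cost $O_d(t+D)$ for the sets
$$\Lambda_i=\{\xi_x:\dim x=i\},\qquad E=\{(\xi_{x'},\xi_x):x'\subseteq x\}.$$
For $E$, we require both points to lie in $\Lambda$ and $x'-x+\omega$ to equal one of the offsets in $R_x$.

Let $\Omega$ be a box containing $\Lambda$, and let $\Delta\subset\mathbb R^{d+1}$ be the standard simplex. Define $Z$ to be the set of $(\lambda,\eta_0,\dots,\eta_d)\in\Delta\times\Omega^{d+1}$ such that

- for each $i$, either $\lambda_i=0$ or $\eta_i\in\Lambda_i$;
- for each $i<j$, either $\lambda_i=0$, or $\lambda_j=0$, or $(\eta_i,\eta_j)\in E$.

This set has a test of cost $O_d(t+D)$. It has $(d+1)(D+2)\le m$ coordinates, and we append at most $d$ zero coordinates to place it in $\mathbb R^m$.

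At a point of $Z$, the $\eta_i$ with $\lambda_i>0$ name a chain of simplices $x_i$ with $\dim x_i=i$. Writing $\widehat x$ for the barycentre of $x$, put
$$\pi(\lambda,\eta)=\sum_{\lambda_i>0}\lambda_i\widehat{x_i}\in|K|.$$
For each chain, consider the polytope obtained by fixing $\eta_i=\xi_{x_i}$ in the dimensions of the chain and setting the other $\lambda_i$ to zero. These finitely many polytopes have union $Z$, and $\pi$ is affine on each. Thus $Z$ is a compact polyhedron and $\pi$ is continuous.

A point of $|K|$ lies in the relative interior of a unique simplex of the barycentric subdivision. It therefore determines $\lambda$ and every $\eta_i$ with $\lambda_i>0$, while the remaining $\eta_i$ range freely over $\Omega$. Every fibre of $\pi$ is a box or a point, so $\pi$ is a homotopy equivalence.

Theorem 3.2 now gives a network of size $O_d(m+t)$. We have $D\ge m/(3(d+1))$, $r=O_d(s^{1/4})$ and $s^{1/4}\le\max(m,(s/m)^{1/3})$, which yields the stated bound. For the last assertion, take $m=\max(4(d+1),\lceil(s\log2s)^{1/4}\rceil)$. ∎

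### B.5 Proofs of Theorems 4.2 and 4.3 and Corollary 4.4

*Proof of Theorem 4.2.* Apply Theorem 4.1 to the complex $K_A$ of Proposition C.1, with $d=2$ and $m=k+2\ge12$. By (1), the only nonzero reduced cohomology groups of the representation are $H^{k+2}\cong\mathbb Z$ and $H^{k+1}\cong A$. The universal coefficient theorem gives (a).

For (b), a nonzero $H_k$ requires at least $k$ outputs. By Proposition 2.2(b), the networks of size at most $(\log Q/(2C_0k))^{1/3}$ produce at most $\sqrt Q$ groups in degree $k$. For every other $q$, the size is at least the maximum of these two bounds, and hence at least half their sum.

For (c), take $k=\max(10,\lceil(\log|A|)^{1/4}\rceil)$ in (a). Conversely, networks of size at most $N$ produce at most $N2^{C_0N^4}\le2^{(C_0+1)N^4}$ nonzero groups in all degrees together. This is at most $\sqrt Q$ when $N^4\le\log Q/(2C_0+2)$. ∎

*Proof of Theorem 4.3.* The upper bounds are Proposition 2.2(b). Let $C_1$ be the constant in Theorem 4.2(a). If $10\le k\le N/(2C_1)$, every $\mathbb Z/q$ with
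$$1\le\log q\le k\,(N/(2C_1))^3$$
occurs in degree $k$ for a network with one hidden layer and size at most $N$. This gives $2^{\Omega(kN^3)}$ groups. Taking $k=\lfloor N/(2C_1)\rfloor$ gives $2^{\Omega(N^4)}$ homotopy types. ∎

*Proof of Corollary 4.4.* The last family has at least $2^{c_1N^4}$ members for some $c_1>0$. Their groups $H_k$ are distinct, and all have the rational Betti numbers of $S^{k+2}$. For $j\le c_1N/(2C_0)$, they have at most $2^{c_1N^4/2}$ tables of order $j$. One table is therefore shared by at least $2^{c_1N^4/2}$ of them. ∎

### B.6 Proof of Theorem 4.5

For the upper bound, solve the linear systems of Appendix B.1 for all families of at most $N+1$ codewords. There are $2^{O(N^2)}$ such families. They give the $N$-skeleton of the nerve, and Smith normal forms give its homology in time polynomial in its size (Kannan & Bachem, 1979). This suffices because the representation has dimension less than $N$.

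For the lower bound, take a 3-CNF formula with at most $v$ variables and clauses, and put $t=\lceil\sqrt v\rceil$. Add unused variables and repeat clauses so that there are exactly $t^2$ of each. Let $Z\subseteq\{0,\dots,2^t-1\}^t$ consist of the vectors whose $t^2$ binary digits satisfy the formula. We test $Z$ in three steps.

1. Require $y\in[0,2^t-1]^t$.
2. Quantify over $i$, select $y_i$, and require it to be an integer.
3. Arrange the clauses in a $t\times t$ array and quantify over its two indices. Nine lookups give the coordinate, digit position and falsifying value $\epsilon_a$ of each of the three literals. Selection and digit extraction give the values $b_a$ of the three variables. Require $1-\sum_{a=1}^3|b_a-\epsilon_a|\le0$.

The total cost is $O(t)$, and all coefficients have polynomial bit length. Theorem 3.2 produces in polynomial time a network of size $N=O(\sqrt v)$.

If the formula is unsatisfiable, the cavity is empty and the representation is a box. Otherwise (1) gives $\beta_t=|Z|>0$. For sufficiently small $c$, an algorithm running in time $2^{cN^2}b^{O(1)}$ would therefore decide satisfiability in time $O(2^{\gamma v})$, contrary to ETH. ∎

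## C Examples

Producing torsion by repeated doubling is a known construction (see Newman, 2019). We need a version with bounded bandwidth.

**Proposition C.1.** *For every nontrivial finite abelian group $A$ there is a connected two-dimensional complex $K_A$ with $H_1(K_A)\cong A$ and $H_2(K_A)=0$. It has $O(\log|A|)$ simplices and bandwidth $O(1)$.*

*Proof.* Let $\Gamma$ be a triangulated figure eight with loops $a$ and $c$. For $\epsilon\in\{0,1\}$, consider the map $\Gamma\to\Gamma$ given by $a\mapsto a$ and $c\mapsto c^2a^\epsilon$. It is simplicial after subdividing its domain. Fix a simplicial mapping cylinder $C_\epsilon$ for it, and add triangulated collars so that the two ends are disjoint full subcomplexes, each a copy of $\Gamma$.

Let $q=\sum_{j<t}q_j2^j\ge2$ have $t$ binary digits. Glue $C_{q_0},\dots,C_{q_{t-1}}$ in a row, with successive ends $\Gamma_0,\dots,\Gamma_t$. The result deformation retracts onto $\Gamma_t$. In its first homology group, $a_j=a_t$ and $c_j=2c_{j+1}+q_ja_t$, so
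$$c_0=2^tc_t+qa_t.$$
Attach cones to the loops $c_0$ and $c_t$. Their classes are linearly independent, so $H_2=0$, and the quotient by them is $H_1\cong\mathbb Z/q$.

For general $A$, build one such complex for each nontrivial cyclic factor, and join the end of each to the start of the next by an edge. The result is a row of $O(\log|A|)$ pieces of bounded size, each meeting only pieces within a bounded distance in the row. Numbering the simplices in the order of the first piece that contains them gives bounded bandwidth. ∎
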